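# How Much Must the Designer Know? Prior Knowledge in Omni-truthful Peer Prediction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The matching agreement (MA) mechanism of Zhang and Schoenebeck is *informed omni-truthful*: truth-telling is a best-paid strategy profile even when each report may depend on all of an agent's signals. With $m$ signals, MA uses $\Theta(m^2\log m)$ bits of knowledge about the prior. We determine how far this can be reduced in their model, where two agents answer i.i.d. tasks and share a fixed number of them.

To be exactly informed omni-truthful at every correlated prior, $\log_2 m!+m-O(\log m)$ bits are necessary and $\log_2 m!+m$ bits are sufficient. The lower bound holds for arbitrary payment rules and any finite number of tasks. In contrast, $2m$ bits suffice to be both informed truthful and omni-truthful. For $m\ge7$, the sign matrix used by the correlated agreement mechanism is not enough for any mechanism in this model to be informed omni-truthful. Finally, if the two agents answer the same tasks, the knowledge needed for nontrivial omni-truthfulness rises from $m+O(\log m)$ to $\log_2m!\pm O(\log m)$ bits.

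**KEYWORDS:** Information elicitation, multi-task peer prediction, task-dependent strategies, lower bounds

## 1 INTRODUCTION

A peer prediction mechanism pays an agent by comparing her reports with those of a peer. To make the right comparison, the designer usually needs some knowledge of how the agents' signals are related. The correlated agreement (CA) mechanism [9] needs to know which pairs of signals are positively correlated. With this knowledge it is *informed truthful*, as long as the agents use task-independent strategies.

Zhang and Schoenebeck [10] remove the restriction on strategies. Their joint-disjoint (JD) task framework makes truth-telling an equilibrium against task-dependent strategies, a guarantee they call *omni-truthfulness*. Their MA mechanism also makes truth-telling a best-paid profile. When the scoring function is learned from reports and the guarantee is approximate, their task bound for MA matches the known bound for CA. By this measure, the stronger guarantee is nearly free.

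However, the exact versions of the two mechanisms use different kinds of knowledge. CA uses the *signs* of correlations. MA uses their *ranks*: for each signal of the first agent, Alice, it orders all signals of the second agent, Bob. Perhaps a better mechanism, with more tasks and a more elaborate payment rule, could do without the ranks. We therefore ask:

*How much must the designer know about the prior to be informed omni-truthful?*

To measure knowledge, we let the designer prepare a finite *menu* of mechanisms. Every correlated prior must have a mechanism on the menu that works for it. Naming that mechanism takes $\log_2$ of the menu size in bits.

### 1.1 Our Contributions

Our results concern exact guarantees for two agents with $m$ signals each. Each mechanism fixes a finite number of tasks and the number of them that are shared. Payments are unrestricted. Every guarantee includes a strict advantage over uninformative reporting.

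**The sign-rank mechanism.** One sign for each of Alice's signals and a single ranking of Bob's signals suffice for informed omni-truthfulness. — section 3

**A matching lower bound.** Our main result is that no menu is smaller than the sign-rank menu by more than a factor $24m^4$. A superexponential menu is needed even if the designer already knows the sign matrix of CA. — section 4

**Necessity of disjoint tasks.** Section 3.3 of [10] shows that the CA scoring function can fail when Alice sees all of Bob's tasks. We show that, for $m\ge3$, every mechanism with only CA's knowledge fails on some prior in this setting. — section 5

| Guarantee | Lower bound | Upper bound |
|---|---|---|
| Truthful, or omni-truthful | $2^{m-2}$ | $m2^m$ |
| Informed truthful (with or without omni-truthful) | $2^{m-2}$ | $4^m$ |
| Omni-truthful, all tasks shared | $(m-1)!$ | $m\cdot m!$ |
| **Informed omni-truthful** | $2^m m!/(24m^4)$ | $2^m m!$ |

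*Table 1: The size of the smallest menu, for $m\ge4$.*

**Discussion:** The ordinal information in MA can be cut from $m$ rankings to one, but it cannot be removed. Our hard priors describe two agents who give noisy ratings of a hidden binary state. These priors have rank two, so our lower bounds do not apply to a designer who is promised full rank. They also do not rule out the approximate detail-free guarantees of [10]. Finally, the main lower bound needs the number of shared tasks to be fixed, as it is in [10]. Section 4.5 shows that this assumption cannot be dropped.

### 1.2 Related Works

Multi-task peer prediction goes back to Dasgupta and Ghosh [3], whose mechanism CA generalizes. The closest work to ours is [10]. Our upper bound uses its framework, as well as its idea of making the score antisymmetric in Bob's two reports. Scores based on pairwise comparisons also appear in the elicitation of rankings [2].

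Kong's determinant mechanism [7] needs no prior knowledge, but gives no strict incentive at singular priors. Frongillo [4] shows that, against task-dependent strategies, it keeps its truthful equilibrium and loses informed truthfulness. Frongillo, Kash and Monroe [5] observe that its truthfulness can fail when a report pools signals of different strengths. Differences in strength also drive our lower bounds, which apply to all mechanisms.

The closest impossibility result is due to Kong [8]. For $m\ge3$, no finite-task payment satisfies the data processing inequality everywhere and vanishes exactly at independence. In our language, this rules out a menu of size one. Our bound of $2^{m-2}$ adapts the zero-row argument of that paper, while sections 4 and 5 use different methods. Aznag et al. [1] and Kong [8] also bound the number of tasks needed by prior-free mechanisms.

Frongillo and Witkowski [6] and Zheng, Yu and Chen [11] give geometric conditions under which a designer's knowledge permits strict truthfulness. For mechanisms that score each report separately, [11] shows that elicitability is unchanged when agents may vary their strategies across tasks. To our knowledge, no earlier result separates task-independent from task-dependent strategies by the amount of knowledge required.

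## 2 MODEL

Let $\Sigma$ be a set of $m$ signals, and let $[n]=\{1,\dots,n\}$. A *prior* $J$ is a distribution on $\Sigma\times\Sigma$ with marginals $M^{(1)}$ and $M^{(2)}$. Define
$$\Delta_{a,b}=J_{a,b}-M^{(1)}_aM^{(2)}_b .$$
The prior is *correlated* if $\Delta\neq0$.

**Definition 2.1.** A *mechanism* consists of:

- integers $n\ge1$ and $0\le n_c\le n$;
- a random matching $\mu$ of size $n_c$ between Alice's positions $[n]$ and Bob's positions $[n]$;
- a real payment $U(\mu,r,s)$ to Alice, where $r,s\in\Sigma^n$ are the reports of Alice and Bob.

Matched positions hold the same task, and their signals are drawn from $J$. The signal at an unmatched position is drawn from the corresponding marginal. Distinct tasks are independent. Alice sees only her signal vector $x\in\Sigma^n$, and Bob sees only his vector $y\in\Sigma^n$.

The distribution of $\mu$ is arbitrary, so private permutations of the tasks are allowed. Any other randomness in the payment is averaged into $U$.

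A *strategy* is a random map $\Sigma^n\to\Sigma^n$. It is *task-independent* if it applies one random map $\Sigma\to\Sigma$ independently at every position. It is *uninformative* if its output distribution does not depend on its input. We write $\tau$ for truth-telling, and $V(\alpha,\beta)$ for Alice's expected payment when she plays $\alpha$ and Bob plays $\beta$.

### 2.1 Mechanism Design Goals

**Definition 2.2.** A mechanism is *omni-truthful at $J$* if $V(\tau,\tau)\ge V(\alpha,\tau)$ for all $\alpha$, strictly when $\alpha$ is uninformative.

It is *informed omni-truthful at $J$* if $V(\tau,\tau)\ge V(\alpha,\beta)$ for all $\alpha,\beta$, strictly when either is uninformative.

Restricting to task-independent strategies defines *truthful* and *informed truthful*, respectively.

These are the notions of [10], except that we add strictness to (omni-)truthfulness in order to exclude constant payments. We state them for Alice's payment. For the informed notions, paying Bob the same amount gives him the same guarantee.

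**Definition 2.3.** A *menu* for a guarantee is a finite set of mechanisms such that, at every correlated prior, at least one of them has that guarantee. A menu for a smaller class of priors is defined in the same way.

Different mechanisms on a menu may use different $n$ and $n_c$.

### 2.2 The JD-framework and the MA Mechanism

The JD-framework [10] takes $1\le n_c<n$ and privately permutes each agent's tasks uniformly at random. It selects a random *joint* task answered by both agents and a random *disjoint* task answered only by Bob. Alice receives $H(a,b,b')$, where $a$ and $b$ are the reports on the joint task and $b'$ is Bob's report on the disjoint task.

MA uses the scoring function $H=\mathrm{Sign}(\Gamma)$, where
$$\Gamma_{a,b,b'}=J_{a,b}M^{(2)}_{b'}-J_{a,b'}M^{(2)}_b .$$
For each $a$, this records the ranking of Bob's signals by $J_{a,b}/M^{(2)}_b$. Even with uniform marginals, $m-1$ of these rankings can be prescribed freely. Thus MA uses $\Theta(m^2\log m)$ bits.

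## 3 THE SIGN-RANK MECHANISM

We first record the cost of the weaker guarantees, for which signs are enough.

**Proposition 3.1.** *Let $m\ge3$. There is a menu of size at most $m2^m$ for omni-truthfulness. There is a menu of size at most $4^m$ for being both informed truthful and omni-truthful. Every menu for truthfulness has size at least $2^{m-2}$.*

The proof is in appendix A.

For informed omni-truthfulness, we keep signs on Alice's side and use a ranking on Bob's side. Given a linear order $\succ$ on $\Sigma$, let $\mathrm{cmp}(b,b')$ be $1$ if $b\succ b'$, $-1$ if $b'\succ b$, and $0$ if $b=b'$.

> **MECHANISM 1: The sign-rank mechanism.**
>
> **Input:** A vector $h\in\{\pm1\}^\Sigma$ and a linear order $\succ$ on $\Sigma$.
>
> Run the JD-framework with $H(a,b,b')=h_a\,\mathrm{cmp}(b,b')$.

Intuitively, Bob is guessing which of two tasks is the joint one. Once Alice's signs are fixed, a single ranking describes his best guess.

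**Theorem 3.2.** *For every correlated prior, some input makes Mechanism 1 informed omni-truthful. Hence there is a menu of size at most $2^m m!$, using two tasks per agent and payments in $\{-1,0,1\}$.*

*Proof.* Choose $h\in\{\pm1\}^\Sigma$ to maximize
$$\Phi(h)=\frac12\sum_{b,b'}\Big|\sum_a h_a\Gamma_{a,b,b'}\Big| .$$
Since $\sum_{b'}\Gamma_{a,b,b'}=\Delta_{a,b}$, we have $\Gamma\ne0$. Sign vectors span $\mathbb R^\Sigma$, so $\Phi(h)>0$.

Let $w_b=\sum_ah_aJ_{a,b}/M^{(2)}_b$, with $w_b=0$ if $M^{(2)}_b=0$. Choose $\succ$ so that $w_b>w_{b'}$ implies $b\succ b'$. Note that
$$\sum_ah_a\Gamma_{a,b,b'}=M^{(2)}_bM^{(2)}_{b'}(w_b-w_{b'}).\tag{1}$$

It suffices to consider deterministic strategies. Condition on Alice's position of the joint task, on the unordered pair of Bob's two selected positions, and on the signals at all other positions. The sign that $h$ gives to Alice's scored report is now a function $\bar h_a$ of her remaining signal $a$. The comparison of Bob's earlier scored report with his later one is a function $g(b,b')\in\{-1,0,1\}$ of his signals at these two positions.

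Each of Bob's two positions is equally likely to hold the joint task. Therefore the conditional expected payment is
$$\frac12\sum_{b,b'}g(b,b')\sum_a\bar h_a\Gamma_{a,b,b'}\le\Phi(\bar h)\le\Phi(h).$$
By (1), truth-telling attains $\Phi(h)$.

If either strategy is constant, then $\bar h$ or $g$ is constant. The expected payment is then zero, because $\sum_a\Gamma_{a,b,b'}=0$ and $\sum_{b,b'}\Gamma_{a,b,b'}=0$. Every uninformative strategy is a mixture of constant ones, which gives strictness. Finally, we may take $n=2$ and $n_c=1$. □

## 4 NECESSITY OF A RANKING

We now show that Theorem 3.2 is optimal up to $O(\log m)$ bits. Throughout this section, let
$$\ell=m-3,\qquad L=\ell!,\qquad L_0=\lceil\ell/2\rceil!\,\lfloor\ell/2\rfloor!.$$

**Theorem 4.1.** *Let $m\ge4$.*

1. *Every menu for informed omni-truthfulness has size at least $L^2/(3L_0)\ge 2^m m!/(24m^4)$.*
2. *There is a class of full-support correlated priors with a common matrix $\mathrm{Sign}(\Delta)$ for which every such menu has size at least $L_0/3$. For $m\ge7$, no single mechanism is informed omni-truthful on this class.*

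The idea is as follows. Suppose a mechanism does not know which of two weak signals of Alice is stronger. We show that Alice then has a large family of best responses. Each of them forms a best-paid profile with a truthful Bob, so the same reasoning applies to Bob against each of them. If the mechanism does not know Bob's ranking either, we obtain a product of two families consisting entirely of best-paid profiles. A cancellation identity shows that this is impossible.

### 4.1 The Hard Priors

Name three signals $\oplus,\ominus,\circ$, and call them *anchors*. A *labeling* $\sigma$ is a bijection from the other $\ell$ signals to $[\ell]$. For $0\le\eta<1$, define the values
$$u(\oplus)=1,\qquad u(\ominus)=-1,\qquad u(\circ)=0,\qquad u(a)=(-\eta)^{\sigma(a)}\ \text{ otherwise}.$$
The *sign pattern* of $\sigma$ is the map $a\mapsto(-1)^{\sigma(a)}$. There are $L$ labelings, and each sign pattern that occurs is shared by exactly $L_0$ of them.

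For $0<p<1/m$, let $M$ give mass $p\sum_{k=0}^{\ell}(-\eta)^k\in(0,p]$ to $\ominus$. It gives mass $p$ to every other signal except $\circ$, and the remaining mass to $\circ$. Then $M$ has full support, and $u$ has mean zero under $M$.

Construct $(u,M^{(1)})$ for Alice from a labeling $\sigma$ and a parameter $\eta_1$. Construct $(v,M^{(2)})$ for Bob from a labeling $\pi$ and a parameter $\eta_2$. For $0<\lambda<1$, let
$$J^{\sigma,\pi}_{a,b}=M^{(1)}_aM^{(2)}_b\big(1+\lambda u(a)v(b)\big).$$
This is a full-support correlated prior with the indicated marginals. For positive $\eta_1,\eta_2$, its matrix $\mathrm{Sign}(\Delta)$ depends only on the two sign patterns.

Equivalently, a task has a uniform hidden state $\omega\in\{\pm1\}$. Given $\omega$, the two signals are independent, with probabilities $M^{(1)}_a(1+\omega\sqrt\lambda\,u(a))$ and $M^{(2)}_b(1+\omega\sqrt\lambda\,v(b))$.

**Expanding the payment.** For $S\subseteq[n]$, write $u_x^S=\prod_{i\in S}u(x_i)$, and define $v_y^T$ similarly. For $|S|=|T|$, let
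$$k_{S,T}(r,s)=\mathbb E_\mu\big[U(\mu,r,s)\,\mathbf 1\{\mu\text{ matches }S\text{ onto }T\}\big].$$
These functions depend only on the mechanism.

Given $\mu$, the density of $(x,y)$ relative to independent signals is $\prod_{(i,j)\in\mu}(1+\lambda u(x_i)v(y_j))$. Expanding this product gives, for deterministic strategies,
$$V(\alpha,\beta)=\sum_{|S|=|T|}\lambda^{|S|}\,\mathbb E\big[k_{S,T}(\alpha(x),\beta(y))\,u_x^Sv_y^T\big].\tag{2}$$
Here and in the rest of this section, the expectation takes all coordinates of $x$ and $y$ to be independent, with marginals $M^{(1)}$ and $M^{(2)}$.

Call $k_{S,T}$ *additive* if it is a function of $r$ plus a function of $s$. An additive term with $S\neq\emptyset$ contributes zero to (2), since $u_x^S$ and $v_y^T$ have mean zero.

Call a mechanism *live* if $k_{\emptyset,\emptyset}$ is a constant $\kappa$ and some $k_{S,T}$ is not additive. For a live mechanism, let $d\ge1$ be the least $|S|$ for which some $k_{S,T}$ is not additive. From now on, $S$ and $T$ range over the $d$-subsets of $[n]$. As $\lambda\to0$,
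$$\frac{V(\alpha,\beta)-\kappa}{\lambda^d}\longrightarrow G_{\sigma,\pi}(\alpha,\beta):=\sum_{S,T}\mathbb E\big[k_{S,T}(\alpha(x),\beta(y))\,u_x^Sv_y^T\big].\tag{3}$$

Every matching of size $n_c$ matches exactly $\binom{n_c}{d}$ pairs $(S,T)$. Hence
$$\sum_{S,T}k_{S,T}(r,s)=\binom{n_c}{d}\kappa\qquad\text{for all }r,s.\tag{4}$$

### 4.2 The Best Responses of One Agent

When one strategy in (3) is fixed, the other agent faces a problem of the following form. A *table* $c$ assigns a real number $c_S(r)$ to each $d$-set $S$ and each report $r$. An agent with signals $x$ chooses $r$ to maximize $\sum_Sc_S(r)u_x^S$.

We say that $c$ *supports* $u$ if $r=x$ is optimal for every $x$. We call $c$ *constant* if no $c_S(r)$ depends on $r$. A set $S$ is *dominant* for $x$ if $|u_x^S|$ is nonzero and as large as possible.

**Lemma 4.2.** *For every table $c$ there is an $\eta_0(c)\in(0,1)$ with the following property. Suppose $0<\eta<\eta_0(c)$, all values of $u$ lie in $\{0,\pm1,\pm\eta,\pm\eta^2,\dots\}$, and $c$ supports $u$. Then, for every $x$, the report $r=x$ maximizes*
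$$\sum_{S\text{ dominant for }x}\mathrm{Sign}(u_x^S)\,c_S(r).$$

*Proof.* There are finitely many sums $\sum_S\omega_S(c_S(r)-c_S(r'))$ with coefficients $\omega_S\in\{-1,0,1\}$. Choose $\delta>0$ below the absolute value of every nonzero one. Choose $\eta_0$ so that $2\eta_0\binom nd\max|c|<\delta$.

If $x$ has no dominant set, there is nothing to prove. Otherwise, divide the objective by $\max_S|u_x^S|$. Every non-dominant set then has a coefficient of absolute value at most $\eta$. A report that improves the dominant sum improves it by at least $\delta$, and so improves the whole objective. This is impossible because $x$ is optimal. □

For $\varepsilon\in\{\pm1\}^n$, let $\varepsilon^S$ be the product of its coordinates in $S$. A report is *$\varepsilon$-perfect* on a family of $d$-sets if it simultaneously maximizes $\varepsilon^Sc_S(\cdot)$ for every $S$ in the family. Lemma 4.2 has the following consequence.

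> $(\ast)$ Suppose $\varepsilon$ agrees with the signs of the nonzero values of $x$. If some report is $\varepsilon$-perfect on the dominant sets of $x$, then so is $x$.

Fix a sign $e\in\{\pm1\}$. Let $\varepsilon_0=(e,\dots,e)$. For $i\in[n]$, let $\varepsilon_i$ be the vector obtained from $\varepsilon_0$ by flipping coordinate $i$. Let $z_i\in\{\oplus,\ominus\}^n$ be the vector of anchors whose values are $\varepsilon_i$.

**Definition 4.3.** A table is *$e$-split* if $z_i$ is $\varepsilon_i$-perfect on all $d$-sets, for every $i\in\{0,\dots,n\}$.

**Lemma 4.4.** *Let $0<\eta<\eta_0(c)$. Suppose $c$ supports the values given by two distinct labelings $\sigma$ and $\sigma'$.*

1. *If their sign patterns differ, then $c$ is constant.*
2. *Otherwise $c$ is $e$-split, for a sign $e$ that depends only on $\sigma$ and $\sigma'$.*

*Proof.* For part 1, take a signal $a$ whose sign differs, and take any $S$. Let $x$ have $a$ at one position of $S$, $\oplus$ on the rest of $S$, and $\circ$ elsewhere. The objective is $u(a)c_S(r)$. So the report $x$ both maximizes and minimizes $c_S$, and $c_S$ is constant.

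For part 2, call two signals *inverted* if the labelings order their magnitudes differently. The labelings differ on the signals of some sign $e$, and they give those signals the same set of labels. So there is an inverted pair $a,b$ in which both signals have sign $e$.

There is also an inverted pair $a',b'$ with signs $e$ and $-e$. Indeed, a label $k$ has exactly $\lfloor k/2\rfloor$ smaller labels of the opposite parity. A signal whose label changes keeps its parity, so this count changes. That signal must therefore be inverted with one of the opposite sign.

For disjoint $R,A\subseteq[n]$, let
$$\mathcal F(R,A)=\{S:\ |S|=d,\ R\subseteq S\subseteq R\cup A\}.$$

*Claim. If $\varepsilon$ equals $e$ on $A$, then some report is $\varepsilon$-perfect on $\mathcal F(R,A)$.*

We use induction on $|A|$. The claim is immediate when the family has at most one member. Otherwise $|R|<d<|R|+|A|$. Choose $i\in A$ and put $A'=A\setminus\{i\}$. Then
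$$\mathcal F(R,A)=\mathcal F(R,A')\cup\mathcal F(R\cup\{i\},A').$$
Let $x$ have the anchors prescribed by $\varepsilon$ on $R$, the signal $a$ on $A'$, the signal $b$ at $i$, and $\circ$ elsewhere.

Under the labeling with $|u(a)|>|u(b)|$, the dominant sets of $x$ are $\mathcal F(R,A')$. Under the other labeling, they are $\mathcal F(R\cup\{i\},A')$. By induction, each family has an $\varepsilon$-perfect report. By $(\ast)$, the single report $x$ is $\varepsilon$-perfect on both. This proves the claim.

Taking $R=\emptyset$ and $A=[n]$ gives a report that is $\varepsilon_0$-perfect on all $d$-sets.

For $i\in[n]$, let $x$ have $b'$ at $i$ and $a'$ elsewhere. Under one labeling, its dominant sets are those containing $i$, namely $\mathcal F(\{i\},[n]\setminus\{i\})$. If $d=n$, these are all the $d$-sets. If $d<n$, the dominant sets under the other labeling are the remaining ones, namely $\mathcal F(\emptyset,[n]\setminus\{i\})$. By the claim and $(\ast)$, $x$ is $\varepsilon_i$-perfect on all $d$-sets.

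Finally, every $d$-set is dominant for $z_i$. One more use of $(\ast)$ shows that $z_i$ is $\varepsilon_i$-perfect on all $d$-sets, for each $i\in\{0,\dots,n\}$. □

A split table has many best responses. Let $X_S$ be the set of vectors with entries in $\{\oplus,\ominus\}$ on $S$ and $\circ$ elsewhere. These sets are disjoint for different $S$. For $x\in X_S$, write $\chi(x)=u_x^S\in\{\pm1\}$.

**Definition 4.5.** Let $\mathcal A_e$ consist of the deterministic strategies $\alpha$ such that:

- if $x\in X_S$, then $\alpha(x)=z_i$ for some $i\in\{0,\dots,n\}$ with $\varepsilon_i^S=\chi(x)$;
- if $x$ lies in no $X_S$, then $\alpha(x)=x$.

At $x\in X_S$, the objective is just $\chi(x)c_S(r)$. Thus:

> $(\ast\ast)$ If $c$ supports $u$ and is $e$-split, then every $\alpha\in\mathcal A_e$ is optimal at every $x$.

### 4.3 A Cancellation Identity

We need three limits of the function $G_{\sigma,\pi}$ in (3). Setting $\eta_1=0$ gives a function $G_\pi$, which does not depend on $\sigma$. Also setting $\eta_2=0$ gives a function $G_0$, which depends on neither labeling.

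In $G_0$, the term indexed by $S,T$ vanishes unless the signals on $S$ and $T$ all lie in $\{\oplus,\ominus\}$. Each assignment of these signals has probability $p^{2d}$. All other signals equal $\circ$ with probability tending to one as $p\to0$. Hence $G_0/p^{2d}$ converges to
$$G_*(\alpha,\beta)=\sum_{S,T}\ \sum_{x\in X_S,\ y\in X_T}\chi(x)\chi(y)\,k_{S,T}(\alpha(x),\beta(y)).$$
We view all these functions on the finite set of deterministic strategy profiles.

**Lemma 4.6.** *For a live mechanism, the following hold.*

1. *$\max G_*>0$, while $G_*(\alpha,\beta)=0$ if either strategy is constant.*
2. *For any signs $e,e'$, some profile in $\mathcal A_e\times\mathcal A_{e'}$ does not maximize $G_*$.*

*Proof.* Since $\sum_{x\in X_S}\chi(x)=0$, the terms indexed by $S$ cancel whenever $\alpha$ is constant on $X_S$. The same holds for $\beta$. This proves the statement about constant strategies.

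Some $k_{S,T}$ is not additive, so there are reports with
$$k_{S,T}(r,s)-k_{S,T}(r',s)-k_{S,T}(r,s')+k_{S,T}(r',s')>0 .$$
Let Alice report $r$ at one $x\in X_S$ with $\chi(x)=1$, and $r'$ everywhere else. Let Bob do the same with $T$, $s$ and $s'$. Then $G_*$ equals the displayed quantity, which proves part 1.

For part 2, we give weights on $\mathcal A_e\times\mathcal A_{e'}$ that sum to one and under which $G_*$ sums to zero. The weights may be negative. Their existence shows that $G_*$ cannot equal its positive maximum throughout this set.

Let $\gamma_0=n/d$ and $\gamma_i=-1/d$ for $i\in[n]$, so that $\sum_{i=0}^n\gamma_i=0$. For $x\in X_S$, define
$$w_x(i)=e^d\chi(x)\,\gamma_i\,\mathbf 1\{\varepsilon_i^S=\chi(x)\}.$$
These weights sum to one over $i$:

- If $\chi(x)=e^d$, the permitted indices are $0$ and those in $[n]\setminus S$. The sum is $n/d-(n-d)/d=1$.
- If $\chi(x)=-e^d$, the permitted indices are those in $S$, and each has weight $1/d$.

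Exactly half of $X_S$ has a given value of $\chi$. Therefore
$$\sum_{x\in X_S}\chi(x)w_x(i)=2^{d-1}e^d\gamma_i,\tag{5}$$
which does not depend on $S$.

A strategy $\alpha\in\mathcal A_e$ chooses a permitted index $i(x)$ separately for each $x\in\bigcup_SX_S$. Give it the weight $w(\alpha)=\prod_xw_x(i(x))$. These weights sum to one, and the total weight of the strategies with $\alpha(x)=z_i$ is $w_x(i)$.

Define $w'$ and $z'_j$ in the same way from $e'$. By (5) and then (4),
$$\begin{aligned}
\sum_{\alpha,\beta}w(\alpha)w'(\beta)G_*(\alpha,\beta)
&=4^{d-1}(ee')^d\sum_{i,j=0}^n\gamma_i\gamma_j\sum_{S,T}k_{S,T}(z_i,z'_j)\\
&=4^{d-1}(ee')^d\binom{n_c}{d}\kappa\,\Big(\sum_{i=0}^n\gamma_i\Big)^2=0 .\qquad\square
\end{aligned}$$

### 4.4 Proof of Theorem 4.1

Fix a finite set of mechanisms. We choose the parameters so that each mechanism is informed omni-truthful at no more than $3L_0$ of the $L^2$ priors $J^{\sigma,\pi}$.

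**The tables.** For a live mechanism, define
$$c^\pi_S(r)=\sum_T\mathbb E\big[k_{S,T}(r,y)\,v_y^T\big],\qquad
\hat c^{\,\alpha}_T(s)=\sum_S\mathbb E\big[k_{S,T}(\alpha(x),s)\,u_x^S\big]\Big|_{\eta_1=0}.$$
Alice faces $c^\pi$ in $G_{\sigma,\pi}$ when Bob is truthful. This table depends on neither $\sigma$ nor $\eta_1$. Bob faces $\hat c^{\,\alpha}$ in $G_\pi$ when Alice plays $\alpha$. This table depends on neither $\pi$ nor $\eta_2$.

All signal vectors have positive probability. So a strategy is a best response exactly when it is optimal for the relevant table at every signal vector.

**The parameters.** If functions on a finite set converge, then eventually all their maximizers maximize the limit. There are only finitely many mechanisms, labelings and deterministic strategies. We can therefore choose positive parameters in the following order, with each condition holding for all live mechanisms.

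1. Choose $p$ so that every maximizer of $G_0$ maximizes $G_*$.
2. Choose $\eta_2$ below every $\eta_0(\hat c^{\,\alpha})$, and so that every maximizer of any $G_\pi$ maximizes $G_0$.
3. Choose $\eta_1$ below every $\eta_0(c^\pi)$, and so that every maximizer of any $G_{\sigma,\pi}$ maximizes $G_\pi$.
4. Choose $\lambda$ so that every maximizer of $V$ at any $J^{\sigma,\pi}$ maximizes $G_{\sigma,\pi}$.

**Mechanisms that are not live.** Suppose $k_{\emptyset,\emptyset}$ is not constant. At $\lambda=0$, truth-telling earns an average of its entries with positive weights, while a constant profile earns its largest entry. Taking $\lambda$ small enough in step 4 preserves this strict gain. If instead $k_{\emptyset,\emptyset}$ is constant and every $k_{S,T}$ is additive, then (2) gives all profiles the same payment. In both cases, the mechanism works at none of our priors.

**Live mechanisms.** Fix a live mechanism. Let $E$ be the set of pairs $(\sigma,\pi)$ at which it is informed omni-truthful. For $(\sigma,\pi)\in E$, the profile $(\tau,\tau)$ maximizes both $G_{\sigma,\pi}$ and $G_\pi$. So $c^\pi$ supports the values of $\sigma$, and $\hat c^{\,\tau}$ supports the values of $\pi$.

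Neither table is constant. Otherwise one agent could switch to a constant strategy and the profile would remain a maximizer. It would then maximize $G_*$, contrary to Lemma 4.6(1). Lemma 4.4(1) now gives two facts.

**(a)** For each $\pi$, all $\sigma$ with $(\sigma,\pi)\in E$ have the same sign pattern. So there are at most $L_0$ of them.

**(b)** All $\pi$ occurring in $E$ have the same sign pattern. So there are at most $L_0$ of them.

Call $\pi$ *flexible* if it is paired in $E$ with at least two labelings $\sigma$. We prove a third fact.

**(c)** At most two labelings $\pi$ are flexible.

By (a) and Lemma 4.4(2), the table $c^\pi$ of a flexible $\pi$ is split for some sign. Suppose three labelings are flexible. Then two of them, $\pi\neq\pi'$, have tables that are $e$-split for the same $e$.

Take any $\alpha\in\mathcal A_e$ and any $\sigma$ with $(\sigma,\pi)\in E$. By $(\ast\ast)$, $\alpha$ earns as much as $\tau$ against a truthful Bob in $G_{\sigma,\pi}$. Thus $(\alpha,\tau)$ maximizes $G_{\sigma,\pi}$, and hence $G_\pi$. In the same way, it maximizes $G_{\pi'}$.

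It follows that $\hat c^{\,\alpha}$ supports the values of both $\pi$ and $\pi'$. By (b) and Lemma 4.4(2), this table is $e'$-split. The sign $e'$ depends only on $\pi$ and $\pi'$, and so is the same for every $\alpha$.

Applying $(\ast\ast)$ to Bob shows that $(\alpha,\beta)$ maximizes $G_\pi$ for every $\beta\in\mathcal A_{e'}$. Hence every profile in $\mathcal A_e\times\mathcal A_{e'}$ maximizes $G_*$. This contradicts Lemma 4.6(2) and proves (c).

**Counting.** By (a) and (c), flexible labelings account for at most $2L_0$ pairs in $E$. By (b), the others account for at most $L_0$. So $|E|\le3L_0$, and a menu has size at least
$$\frac{L^2}{3L_0}=\frac{\ell!}{3}\binom{\ell}{\lfloor\ell/2\rfloor}\ge\frac{\ell!\,2^\ell}{3(\ell+1)}\ge\frac{2^m m!}{24m^4}.$$

For part 2, fix one sign pattern for each agent. Consider the class of all priors from section 4.1 with these patterns and positive parameters. They have a common $\mathrm{Sign}(\Delta)$. Whatever parameters were chosen above, the class contains $L_0^2$ of the resulting priors. A menu for it therefore has size at least $L_0^2/(3L_0)=L_0/3$. For $m\ge7$, we have $L_0\ge4$. □

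### 4.5 The Role of the Fixed Overlap

The proof uses the fixed value of $n_c$ only through (4), but it cannot do without it.

Suppose we leave the model and give each agent one task. A hidden fair coin decides whether the two tasks are the same. For sign vectors $h,h'$ and reports $a,b$, pay $h_ah'_b$ if the tasks are the same and $-h_ah'_b$ otherwise. With one task, every strategy is task-independent. The expected payment is $\frac12\bar h^{\top}\Delta\bar h'$, where $\bar h$ and $\bar h'$ give the expected reported sign for each signal. Choosing $h,h'$ to maximize $h^\top\Delta h'$ gives informed omni-truthfulness with a menu of size $4^m$.

Thus hiding *which* tasks are shared does not remove the need for a ranking, but hiding *how many* are shared can.

## 5 NECESSITY OF DISJOINT TASKS

With a disjoint task, omni-truthfulness needs only about $m$ bits by Proposition 3.1. Without one, Alice's incentives alone already force the designer to know a ranking. Intuitively, her payment must then compare her tasks with each other, since there is no outside task to compare them with.

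**Theorem 5.1.** *Let $m\ge3$, and allow only mechanisms with $n_c=n$. The smallest menu for omni-truthfulness has size between $(m-1)!$ and $m\cdot m!$. The lower bound holds on a class of full-support correlated priors with a common $\mathrm{Sign}(\Delta)$.*

*Proof.* For the upper bound, choose a signal $b$ whose column of $\Delta$ is nonzero. Order Alice's signals by $q_a=\Pr(\text{Bob sees }b\mid\text{Alice sees }a)$, placing signals of probability zero arbitrarily. Give both agents the same two tasks in the same order, and pay
$$\mathrm{cmp}(r_1,r_2)\big(\mathbf 1\{s_1=b\}-\mathbf 1\{s_2=b\}\big).$$
Given $x$, Alice expects $\mathrm{cmp}(r_1,r_2)(q_{x_1}-q_{x_2})$. Truth-telling maximizes this and earns $\mathbb E|q_{x_1}-q_{x_2}|>0$. An uninformative strategy earns zero. There are $m\cdot m!$ choices of $b$ and the order.

For the lower bound, write $\Sigma=[m]$ and let Alice's signal be uniform. Given her signal $a$, Bob sees $1$ with probability $q_a$, and otherwise sees a uniform signal from $\{2,\dots,m\}$.

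Fix a mechanism with $n_c=n$. Against a truthful Bob, Alice's expected payment for reporting $r$ at $x$ is $F_r(q_{x_1},\dots,q_{x_n})$, where $F_r$ is a multilinear polynomial determined by the mechanism. Fix a report $r_0$ and expand
$$(F_r-F_{r_0})(\theta+\xi_1,\dots,\theta+\xi_n)=\sum_{S\subseteq[n]}c^\theta_S(r)\prod_{i\in S}\xi_i .$$
Each coefficient is a polynomial in $\theta$. If all of them vanish identically, the mechanism gives no strict incentive on these priors, and we discard it. Otherwise, let $d$ be the least $|S|$ for which some $c^\theta_S(r)$ is a nonzero polynomial.

Choose $\theta\in(0,1)$ so that, for every remaining mechanism on the menu, the table $c=(c^\theta_S)_{|S|=d}$ is nonzero. Choose a positive $\eta$ below $1/m$ and below every $\eta_0(c)$. For each bijection $\sigma:\{2,\dots,m\}\to[m-1]$, put
$$u(1)=1,\qquad u(a)=\eta^{\sigma(a)}\ \ (a\ge2),\qquad q_a=\theta+\lambda u(a).$$
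Only $u(1)$ exceeds the mean of $u$, and all other values lie strictly below it. So these $(m-1)!$ priors have a common $\mathrm{Sign}(\Delta)$, which does not depend on the parameters. For small enough $\lambda>0$, they have full support, and omni-truthfulness at any of them implies that $c$ supports the corresponding $u$.

We show that no mechanism works for two of them. Since $c$ is nonzero and $c_S(r_0)=0$, it is enough to prove that $c$ would be constant. If $d=0$, every report must maximize $c_\emptyset$, so $c$ is constant.

Suppose $d\ge1$. For $|R|=d-1$, the minimality of $d$ gives
$$\sum_{j\notin R}c_{R\cup\{j\}}(r)=\frac{\partial}{\partial\theta}c^\theta_R(r)=0 .\tag{6}$$
If $d=n$, this already gives $c=0$. Otherwise, take signals $a,b$ that the two bijections order differently. For $i\notin R$, let $x$ have $1$ on $R$, $b$ at $i$, and $a$ elsewhere.

When $u(b)>u(a)$, the only dominant set is $R\cup\{i\}$. By Lemma 4.2, $x$ maximizes $c_{R\cup\{i\}}$. When $u(a)>u(b)$, the dominant sets are $R\cup\{j\}$ for $j\notin R\cup\{i\}$. By Lemma 4.2 and (6), $x$ maximizes $-c_{R\cup\{i\}}$. Thus $c_{R\cup\{i\}}$ is constant. Since $R$ and $i$ were arbitrary, so is $c$. □

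## 6 CONCLUSION AND FUTURE WORK

For two agents with a fixed overlap, exact informed omni-truthfulness costs one sign vector and one ranking, up to $O(\log m)$ bits. Two tasks per agent attain this cost, and no finite number of tasks reduces it further. If all tasks are shared, omni-truthfulness alone costs a ranking.

Two questions remain. First, how much knowledge does *informed* omni-truthfulness need when all tasks are shared? Our lower bounds apply there, but the sign-rank mechanism does not. Second, the sign-rank mechanism uses only one bit of each of Alice's reports, which Definition 2.2 permits. How large must a menu be if it must also strictly penalize every loss of relevant information?

## A PROOF OF PROPOSITION 3.1

**Upper bounds.** For $h,h'\in\{\pm1\}^\Sigma$, run the JD-framework with $H(a,b,b')=h_a(h'_b-h'_{b'})$. This is the plug-in construction of [10] with a rank-one score.

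Under task-independent strategies, the expected payment is $\bar h^\top\Delta\bar h'$, where $\bar h,\bar h'\in[-1,1]^\Sigma$ give the expected reported sign for each signal. If Bob is truthful and Alice uses an arbitrary strategy, condition on her joint position and her other signals. This shows that her expected payment is an average of terms $\bar h^\top\Delta h'$. An uninformative strategy makes the corresponding vector constant. It therefore earns zero, since the rows and columns of $\Delta$ sum to zero.

Choose $h,h'$ to maximize $h^\top\Delta h'$. The maximum is positive, and by bilinearity it is also the maximum over $[-1,1]^\Sigma\times[-1,1]^\Sigma$. The mechanism is thus both informed truthful and omni-truthful, with at most $4^m$ choices.

For omni-truthfulness alone, let $h'$ equal $1$ on one signal whose column of $\Delta$ is nonzero, and $-1$ elsewhere. Then $\Delta h'\ne0$. Choose $h$ to maximize $h^\top\Delta h'$. There are at most $m2^m$ choices.

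**Lower bound.** As in [8], we compare derivatives of the payment at a prior with unused signals. Write $\Sigma=[m]$ and let Bob's signal take only two values, so that a prior has rows $J_a\in\mathbb R^2$.

For each mechanism, the truthful expected payment is a polynomial $f(J)$. If Alice uses a task-independent strategy given by a column-stochastic matrix $I$, she earns $f(IJ)$. Call $IJ$ a *garbling* of $J$. Truthfulness at $J$ requires
$$f(J)\ge f(IJ)\quad\text{and}\quad\big(\nabla_af(J)-\nabla_bf(J)\big)\cdot J_a\ge0\tag{7}$$
for all $I,a,b$, where $\nabla_a$ is the gradient in row $a$. The second condition comes from reporting $b$ instead of $a$ with small probability.

Let $\Omega$ be the set of linearly independent pairs $P,Q\in\mathbb R^2_{>0}$ whose four entries sum to one. Write $[P,Q]$ for the prior with rows $P,Q,0,\dots,0$, and let $D_a=\nabla_af([P,Q])$. Define
$$Z_f=\{(P,Q)\in\Omega:\ D_1=D_2,\ \text{ and }f([P,Q])\ge f(I[P,Q])\text{ for all }I\}.$$
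This set is closed in $\Omega$, so its boundary is nowhere dense. Choose $(P,Q)$ outside the boundary of $Z_f$ for every $f$ on the menu.

Put $P'=P+\eta(P-Q)$ and $Q'=Q+\eta(Q-P)$. For small $\eta>0$, the pair $(P',Q')$ lies in $\Omega$ and in every $Z_f$ that contains $(P,Q)$. Moreover,
$$P=\frac{(1+\eta)P'+\eta Q'}{1+2\eta},\qquad Q=\frac{\eta P'+(1+\eta)Q'}{1+2\eta}.\tag{8}$$

For $A\subseteq\{3,\dots,m\}$, let $K_A$ divide $P'$ equally among the rows in $\{1\}\cup A$, and $Q'$ equally among the other rows. Let $J^A=(1-t)[P,Q]+tK_A$. By (8), $J^A$ is a garbling of $[P',Q']$. It is correlated for small $t>0$.

Apply (7) at $J^A$, dividing the second condition by $t$ when $a\ge3$. As $t\to0$, we obtain the following conditions.

- $f([P,Q])\ge f(I[P,Q])$ for all $I$.
- Among $D_1,\dots,D_m$, the vector $D_1$ maximizes the inner product with $P$, and $D_2$ maximizes it with $Q$.
- For $a\ge3$, the vector $D_a$ maximizes the inner product with $P'$ if $a\in A$, and with $Q'$ otherwise.

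If one of these conditions fails, then (7) fails for all sufficiently small $t$. There are finitely many pairs $(f,A)$. So we can fix $t$ such that truthfulness at $J^A$ implies all three conditions.

Suppose one mechanism is truthful at both $J^A$ and $J^{A'}$, where $a\in A\setminus A'$. Then $D_a$ maximizes the inner product with both $P'$ and $Q'$. By (8) and the second condition, $D_1$ and $D_2$ attain the same two maxima. Since $P'$ and $Q'$ are linearly independent, $D_1=D_a=D_2$. Hence $(P,Q)$ lies in $Z_f$, and therefore in its interior.

The polynomial $W\mapsto f([P+W,Q-W])$ then has zero gradient near $0$, so it is constant. Since $(P',Q')\in Z_f$,
$$f(J^A)\le f([P',Q'])=f([P+Q,0]).$$
The right-hand side is what Alice earns at $J^A$ by always reporting $1$. This contradicts strictness. Each of the $2^{m-2}$ priors $J^A$ therefore needs its own mechanism. □
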